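# Optimal uniform rates for data envelope fitting with constrained polynomial splines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Daouia, Noh and Park estimate the upper boundary of a bivariate support by the spline of least area that covers the data, with optional monotonicity and concavity constraints. For splines of degree $p$ and a boundary of sharpness $\gamma$, they obtained the uniform rate $(n^{-1}\log n)^{p/[(p+1)\gamma+1]}$. We show that, under the same conditions and with the same knots, the numerator $p$ can be replaced by $p+1$. More generally, for a boundary of Hölder smoothness $\beta\le p+1$ and a suitable number of quasi-uniform knots, every derivative of order $m<\beta$ converges uniformly and almost surely at the rate $(n^{-1}\log n)^{(\beta-m)/(\beta\gamma+1)}$. This holds for the unconstrained fit. It also holds for the monotone, concave and monotone concave fits ($p\ge2$ under concavity) whenever the boundary has the imposed shape, even if it has flat or linear pieces. The rate is minimax optimal, provided that $\beta\ge1$ under monotonicity and $\beta\ge2$ under concavity.

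*AMS subject classification:* 62G05, 62G20, 41A15

*Key words:* Boundary curve; Concavity; Minimax rate; Monotonicity; One-sided approximation; Polynomial spline; Uniform convergence.

## 1 Introduction

The upper boundary $\varphi$ of the support of a bivariate distribution describes the best output attainable from a given input. The accuracy with which it can be estimated depends on its smoothness $\beta$ and on its sharpness $\gamma$, where the mass within distance $t$ of the boundary is of order $t^\gamma$. The optimal rate is $n^{-\beta/(\beta\gamma+1)}$ in $L_1$ and at a point (Härdle, Park and Tsybakov (1995), Hall, Park and Stern (1998)). Adaptive local polynomial methods were developed by Jirak, Meister and Reiß (2014).

In applications the boundary is often known to be monotone or concave. The classical hull estimators respect these shapes but are not smooth (Korostelev, Simar and Tsybakov (1995), Gijbels *et al.* (1999)). Daouia, Noh and Park (2013), henceforth DNP, proposed the spline of least area that covers the data and has the required shape. Their Theorem 1 concerns the unconstrained spline $\tilde\varphi_n$ of degree $p$. For $\beta=p+1$ and a number of knots $k_n$ of order $(n/\log n)^{1/[(p+1)\gamma+1]}$, it gives, almost surely,

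$$
\sup_{x\in[0,1]}|\tilde\varphi_n^{(m)}(x)-\varphi^{(m)}(x)|=O\big((n^{-1}\log n)^{(p-m)/[(p+1)\gamma+1]}\big),\qquad 0\le m\le p-1. \tag{1}
$$

Three questions remain. First, the bound (1) exceeds the approximation error of the spline space by a factor $k_n$. Second, it applies to the constrained fits only when $\varphi'>0$ and, under concavity, $\varphi''<0$, so that the constraints are eventually inactive. Third, it does not cover $m=p$, and for this reason DNP left the concave quadratic spline open.

Drees, Neumeyer and Selk (2016) point out that the uniform rates in the journal version of DNP are not optimal. They obtain $(n^{-1}\log n)^{\beta/(\beta\gamma+1)}$ for a different estimator, a local polynomial without shape constraints. Their bound holds in probability, for an equidistant design with identically distributed errors, and away from the endpoints when $\beta>1$. For shape constrained least squares splines, uniform bounds were proved by Wang and Shen (2012) and Lebair and Shen (2015). There the monotone splines are piecewise constant and the convex ones are piecewise linear. We know of no optimal uniform rate for the estimators of DNP.

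In this article we answer the three questions. Under the conditions of DNP, we remove the factor $k_n$ from (1) and include $m=p$. We prove the same bound for all their constrained fits, assuming only that $\varphi$ has the imposed shape. The bound extends to every $\beta\le p+1$. It holds simultaneously over meshes with a given bound on the mesh ratio, so the knots may depend on the data.

The proofs build on several known ideas. Exponential localization is the classical route to uniform bounds for least squares spline projections (Douglas, Dupont and Wahlbin (1975), de Boor (1976)). Comparing a fit with a local perturbation of itself is familiar in least squares theory (Dümbgen, Freitag and Jongbloed (2004), Peng (2026)). Our multipliers play the role of the quadrature formulas in one-sided $L_1$ approximation (see Pinkus (1976)), and we integrate them as Groeneboom, Jongbloed and Wellner (2001) integrate residuals. What is specific to the present problem is a cut-off of splines that preserves inequalities, together with a bound on the multipliers when shape constraints are active.

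Section 2 defines the estimators and gives two deterministic error bounds. Section 3 derives the rates and their optimality, and Section 4 concludes. All proofs are in the Appendix.

## 2 Constrained spline envelopes

Let $(x_i,y_i)$, $i=1,\dots,n$, satisfy $x_i\in[0,1]$ and $y_i\le\varphi(x_i)$. Take knots $0=t_0<\dots<t_k=1$ and call $I_j=[t_{j-1},t_j]$ a *cell*. Throughout, the mesh satisfies

$$
\max_j|I_j|\le\rho\min_j|I_j| \tag{2}
$$

for a fixed $\rho\ge1$. Let $\mathcal S$ be the space of $C^{p-1}$ splines of degree $p\ge1$ on this mesh. At a knot, a $p$th derivative means either one-sided value. We write $\|\cdot\|_J$ for the supremum norm on $J$, and $\|\cdot\|$ for the supremum norm on the whole domain.

Let $\mathcal K$ be one of four classes: all functions ($\mathcal K_0$), the nondecreasing functions ($\mathcal K_M$), the concave functions ($\mathcal K_C$), or $\mathcal K_{MC}=\mathcal K_M\cap\mathcal K_C$. The *order* $r$ of the class is $0$, $1$, $2$ and $2$, respectively, and we always assume $p\ge r$. The estimator $\hat\varphi_n$ is any solution of

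$$
\text{minimize }\int_0^1s(x)\,dx\quad\text{over }s\in\mathcal S\cap\mathcal K\quad\text{subject to }s(x_i)\ge y_i,\ \ i=1,\dots,n. \tag{3}
$$

We write $\tilde\varphi_n$ when $\mathcal K=\mathcal K_0$. For $p=2$ and $p=3$, these are the linear and second-order cone programs of DNP.

The data enter our bounds through one number per cell. Split $I_j$ into $N$ equal parts, where $N$ is a sufficiently large integer depending only on $p$ and $\rho$. Put

$$
\sigma_j=\max_{\text{parts }I'\text{ of }I_j}\ \min_{i:\,x_i\in I'}\{\varphi(x_i)-y_i\},\qquad \min\emptyset=\infty .
$$

### 2.1 The unconstrained fit

The unconstrained fit is as accurate as the best spline approximation, up to a constant factor and a data term in which distant cells have exponentially small weight.

**Proposition 1.** *Suppose that $\varphi$ is bounded and all $\sigma_j$ are finite. Then (3) has a solution for each $\mathcal K$. There are $C>0$ and $\theta\in(0,1)$, depending only on $p$ and $\rho$, such that every unconstrained solution satisfies*

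$$
\|\tilde\varphi_n-\varphi\|_{I_j}\le C\Big(\inf_{s\in\mathcal S}\|s-\varphi\|+\sum_{j'=1}^k\theta^{|j-j'|}\sigma_{j'}\Big),\qquad j=1,\dots,k.
$$

### 2.2 Monotone and concave fits

The analogue of Proposition 1 is false under monotonicity.

**Remark 1.** Take $p=1$, $k\ge2$, $t_j=j/k$ and $\varphi(x)=\min(k^2x,k-1)$. The nondecreasing spline $k\min(kx,1)$ is within $1$ of $\varphi$. Let the data lie on the graph of $\varphi$, so densely that all $\sigma_j=0$, and let one abscissa be $(k-1)/k^2$. A feasible nondecreasing spline with $d=s(1/k)-s(0)$ has $s(1/k)\ge k-1+d/k$, so its area is at least $k-1+d/(2k)$. The monotone fit is therefore the constant $k-1$, and its error at $0$ is $k-1$.

An active constraint can thus cost a factor of order $k$. The next result shows that this loss does not affect the rate for smooth boundaries. Let $b$ be the largest integer smaller than $\beta$. Denote by $\mathcal H(\beta,H)$ the class of functions with $|\varphi^{(b)}(x)-\varphi^{(b)}(x')|\le H|x-x'|^{\beta-b}$ on $[0,1]$.

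**Proposition 2.** *Suppose that $\varphi\in\mathcal K\cap\mathcal H(\beta,H)$ with $0<\beta\le p+1$, and that all $\sigma_j$ are finite. Then every solution of (3) satisfies*

$$
\|\hat\varphi_n^{(m)}-\varphi^{(m)}\|\le Ck^m\big(Hk^{-\beta}+\max_j\sigma_j\big),\qquad 0\le m<\beta,
$$

*where $C$ depends only on $p$ and $\rho$.*

## 3 Asymptotic results

Now let the pairs $(x_i,y_i)$ be independent and identically distributed. We assume:

**(C1)** $y_1\le\varphi(x_1)$ almost surely, and there are $\gamma,c_0,\tau>0$ such that $\mathbb P[x_1\in I,\ y_1\ge\varphi(x_1)-t]\ge c_0|I|t^\gamma$ for all intervals $I\subset[0,1]$ and all $0<t\le\tau$.

**(C2)** $\varphi\in\mathcal K\cap\mathcal H(\beta,H)$ for some $0<\beta\le p+1$ and $H>0$.

Condition (A1) of DNP is an expansion of the density near the boundary, with leading term at least a constant multiple of $(\varphi(x)-y)^{\gamma-1}$. With the remainder uniform in $x$, as in their proof, it implies (C1). Their (A2) gives the smoothness in (C2) with $\beta=p+1$, and their (A3) is (2). We write $a_n\sim b_n$ when the ratio is bounded away from zero and infinity.

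**Theorem 1.** *Assume (C1) and (C2). There are $c,C>0$, depending only on $p,\rho,\gamma,c_0,\tau$, such that for each $n\ge2$ the following holds on an event of probability at least $1-n^{-2}$. For every $k\le cn/\log n$ and every mesh of $k$ cells satisfying (2), problem (3) has a solution, and every solution satisfies*

$$
\|\hat\varphi_n^{(m)}-\varphi^{(m)}\|\le Ck^m\Big\{Hk^{-\beta}+\Big(\frac{k\log n}{n}\Big)^{1/\gamma}\Big\},\qquad 0\le m<\beta .
$$

*In particular, if $k=k_n\sim(n/\log n)^{1/(\beta\gamma+1)}$, then with probability one*

$$
\sup_{x\in[0,1]}|\hat\varphi_n^{(m)}(x)-\varphi^{(m)}(x)|=O\big((n^{-1}\log n)^{(\beta-m)/(\beta\gamma+1)}\big),\qquad 0\le m<\beta. \tag{4}
$$

Taking $\beta=p+1$ gives the direct improvement of (1).

**Corollary 1.** *Assume (C1) and (C2) with $\beta=p+1$, and let $k_n\sim(n/\log n)^{1/[(p+1)\gamma+1]}$. Then with probability one*

$$
\|\hat\varphi_n^{(m)}-\varphi^{(m)}\|=O\big((n^{-1}\log n)^{(p+1-m)/[(p+1)\gamma+1]}\big),\qquad 0\le m\le p .
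$$

When the density jumps at the boundary ($\gamma=1$), the exponent for the curve itself rises from $1/2$ to $3/4$ for quadratic splines, and from $3/5$ to $4/5$ for cubic splines. The case $m=p=2$ supplies the convergence of second derivatives that Proposition 2 of DNP had to assume. More generally, we have the following.

**Corollary 2.** *In the setting of (4), let $\beta>r$. Suppose that $\varphi'>0$ on $[0,1]$ if monotonicity is imposed, and that $\varphi''<0$ on $[0,1]$ if concavity is imposed. Then, with probability one, the constrained and unconstrained problems have the same solutions for all large $n$.*

**Remark 2.** In mean regression with the same smoothness, the optimal uniform rate is $(n^{-1}\log n)^{(\beta-m)/(2\beta+1)}$ (Stone (1982)). The rate (4) is faster exactly when $\gamma<2$.

No estimator can improve on (4) over the model defined by (C1) and (C2), even by a logarithmic factor. Let $\mathcal P$ be the set of distributions with a density that satisfy these conditions for given $\mathcal K$ and given constants. We assume $c_0\tau^\gamma\le1$, since otherwise $\mathcal P$ is empty. The proof is a hypercube argument of the usual kind (see Korostelev and Tsybakov (1993)).

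**Theorem 2.** *Let $\beta\ge r$ and $0\le m<\beta$. There is $c>0$ such that*

$$
\lim_{n\to\infty}\ \inf_{T_n}\ \sup_{\mathbb P\in\mathcal P}\ \mathbb P\big[\|T_n-\varphi^{(m)}\|\ge c\,(n^{-1}\log n)^{(\beta-m)/(\beta\gamma+1)}\big]=1,
$$

*where the infimum is over all estimators.*

For the unconstrained fit, Proposition 1 also removes the logarithm from the pointwise and integrated errors.

**Theorem 3.** *Assume (C1) and (C2) with $\mathcal K=\mathcal K_0$. Let the knots be nonrandom, with $k_n\sim n^{1/(\beta\gamma+1)}$. For $0\le m<\beta$, $x\in[0,1]$ and $1\le q<\infty$,*

$$
|\tilde\varphi_n^{(m)}(x)-\varphi^{(m)}(x)|+\|\tilde\varphi_n^{(m)}-\varphi^{(m)}\|_{L_q[0,1]}=O_{\mathbb P}\big(n^{-(\beta-m)/(\beta\gamma+1)}\big).
$$

## 4 Conclusion

Under the conditions of DNP, their spline envelopes attain the optimal uniform rate without any modification. This holds up to the endpoints, for all derivatives of order at most $p$, and whether or not correctly specified shape constraints are active.

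Our results require quasi-uniform knots, and the optimal number of knots depends on $\beta$ and $\gamma$. Theorem 1 covers data-driven meshes that satisfy (2), but we have not shown that AIC or BIC selects a number of knots of the right order. We have proved the logarithm-free rates only for the unconstrained fit.

## Appendix

### A.1 Notation and a cut-off lemma

Let $h$ be the largest cell length, so that $1/k\le h\le\rho/k$. In Sections A.1–A.3 we divide the abscissa by $h$ and keep the names of all functions. The domain becomes $D=[0,T]$ with $T=1/h$, the cell lengths lie in $[1/\rho,1]$, and the Hölder constant becomes $Hh^\beta$. Put $\ell=p+1$ and $f_-=\max(-f,0)$. In these sections, $c$ and $C$ denote positive constants depending only on $p$ and $\rho$.

For a polynomial $Q$ of degree at most $p$ and intervals $I\subset J$, we have the standard inequalities

$$
\|Q^{(m)}\|_I\le C|I|^{-m}\|Q\|_I,\qquad \|Q\|_I\le\frac C{|I|}\int_I|Q|,\qquad \|Q\|_J\le C\Big(\frac{|J|}{|I|}\Big)^p\|Q\|_I. \tag{A.1}
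$$

If each of the $N$ parts of a cell $I$ contains a point where $Q\ge-d$, with $d\ge0$, the first inequality gives

$$
\|Q_-\|_I\le d+CN^{-1}\|Q\|_I. \tag{A.2}
$$

Extend the mesh beyond $D$ with unit spacing. For a degree $q\le p$, let $B_j$ be the normalized B-splines, and let $S_j$ be the part of the support of $B_j$ in $D$. The $B_j$ are nonnegative and sum to one on $D$. Each is supported on $q+1$ consecutive cells, on which its derivatives are bounded by $C$. By the de Boor–Fix formula and (A.1), a spline $s=\sum_jc_jB_j$ satisfies

$$
|c_j|\le C\int_I|s|\qquad\text{for every cell }I\subset S_j. \tag{A.3}
$$

See de Boor (2001, Chapters IX–XI) for these facts. For $q=0$, pointwise statements are understood off the knots.

For a positive continuous function $\chi$ on $D$, define a spline of the same degree as $s$ by

$$
\Pi_\chi s=\sum_j\Big(\min_{x\in S_j}c_j\chi(x)\Big)B_j .
$$

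**Lemma 1.** *There is $\delta\in(0,1]$, depending only on $p$ and $\rho$, with the following property. If $\log\chi$ is $2\delta$-Lipschitz, then*

$$
\Pi_\chi s\le\chi s\quad\text{and}\quad\int_J(\chi s-\Pi_\chi s)\le\frac12\int_J\chi|s|
$$

*for every interval $J\subset D$ that contains a cell. If $\chi$ is also constant on $[0,\ell]$ and on $[T-\ell,T]$, this holds for all intervals $J=[0,w]$ and $J=[w,T]$.*

*Proof.* Comparing the sums term by term gives

$$
0\le\chi s-\Pi_\chi s\le C\delta\,\chi\sum_j|c_j|B_j .
$$

By (A.3), the integral of the right side over a cell $I$ is at most $C\delta\int_I\chi|s|$.

A cell $I$ that is only partly covered by $J$ has a neighbour $I'\subset J$. All but one of the B-splines that are nonzero on $I$ are also nonzero on $I'$. Hence (A.3) and the triangle inequality give

$$
\sum_j|c_j|B_j(x)\le|s(x)|+C\int_{I'}|s|,\qquad x\in I .
$$

The total integral over $J$ is therefore at most $C\delta\int_J\chi|s|$, and we choose $\delta$ with $C\delta\le1/2$.

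Finally, if $[0,w]$ or $[w,T]$ contains no cell, it lies in the first or last cell. Under the additional assumption, $\Pi_\chi s=\chi s$ there. ∎

### A.2 Proof of Proposition 1

The feasible set of (3) is closed and contains all large constants. For feasible $s$, (A.1) and (A.2) give

$$
\int|s|=\int s+2\int s_-\le\int s+2T\max_i|y_i|+CN^{-1}\int|s| .
$$

For large $N$ the sublevel sets of the objective are therefore compact, and a solution exists.

Let $e=\inf_{s\in\mathcal S}\|s-\varphi\|$ and choose $s\in\mathcal S$ with $\varphi\le s\le\varphi+2e$. Put $u=\tilde\varphi_n-s$ and $\chi(x)=\exp(-\delta|x-x_0|)$, where $x_0\in I_j$. By Lemma 1,

$$
\tilde\varphi_n-\Pi_\chi u\ge(1-\chi)\tilde\varphi_n+\chi s,
$$

so the spline on the left covers the data. Optimality gives $\int\Pi_\chi u\le0$, and Lemma 1 then gives $\int\chi u\le\frac12\int\chi|u|$. Since $|u|=u+2u_-$, we obtain

$$
\int\chi|u|\le4\int\chi u_- .
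$$

On each cell $I_{j'}$, (A.2) applies to $u$ with $d=2e+\sigma_{j'}$. With $\theta=\exp(-\delta/\rho)$, it follows that

$$
\int\chi|u|\le C\sum_{j'}\theta^{|j-j'|}(e+\sigma_{j'})+CN^{-1}\int\chi|u| .
$$

For large $N$ the last term is absorbed by the left side. Since $\|u\|_{I_j}\le C\int\chi|u|$, the proposition follows. ∎

### A.3 Proof of Proposition 2

Write $a=\hat\varphi_n$, $u=a-\varphi$ and $\varepsilon=4Hh^\beta$. Comparing $\varphi$ with a Taylor polynomial on a cell $I$ and using (A.1), we get

$$
\|u^{(m)}\|_I\le C(\|u\|_I+\varepsilon),\qquad 0\le m<\beta. \tag{A.4}
$$

It therefore suffices to prove $\|u\|\le C(\varepsilon+\max_j\sigma_j)$. For $\mathcal K_0$, this follows from Proposition 1 and the Jackson bound $\inf_{s\in\mathcal S}\|s-\varphi\|\le CHh^\beta$ (de Boor (2001, Chapter XII)). From now on, $r\in\{1,2\}$. We shall prove that

$$
\|u\|\le C\eta,\qquad\text{where }\eta=\varepsilon+\|u_-\|, \tag{A.5}
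$$

with $C$ independent of $N$. This is enough. Indeed, applying (A.2) on each cell to $a$ minus a Taylor polynomial of $\varphi$ gives $\|u_-\|\le\max_j\sigma_j+C\varepsilon+CN^{-1}\|u\|$, and for large $N$ the last term is absorbed in (A.5).

The proof of (A.5) separates two kinds of region. On long stretches where $a$ is nearly constant or nearly linear, the shape of $\varphi$ controls the error. Away from these stretches the Lagrange multipliers are bounded, and a weighted comparison applies.

**Step 1: Local polynomials.** For every interval $J\subset D$ with $|J|\ge1$, there is a polynomial $P_J$ of degree at most $p$ that has the shape $\mathcal K$ on $J$ and satisfies

$$
\varphi\le P_J\le\varphi+\varepsilon|J|^{p+1}\quad\text{on }J.
$$

To see this, let $P$ be the Taylor polynomial of degree $b$ at the left end $x_J$ of $J$. Then $\|P^{(m)}-\varphi^{(m)}\|_J\le Hh^\beta|J|^{\beta-m}$ for $m\le b$. If $b\le1$, take $P_J=P+Hh^\beta|J|^\beta$. If $b\ge2$, take $P_J=P+Hh^\beta|J|^\beta(1+2t-t^2/2)$, where $t=(x-x_J)/|J|$.

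Let $\mathsf Ds=s'$ if $r=1$, and $\mathsf Ds=-s''$ if $r=2$. Put

$$
A=\mathsf Da,\quad u_J=a-P_J,\quad g_J=\mathsf DP_J,\quad G_J=\|g_J\|_J,\quad\eta_J=|J|^{p+1}\eta .
$$

Thus $A$ is a nonnegative spline of degree $p-r$. Call $x_i$ a *contact point* if $a(x_i)=y_i$. On $J$ we have

$$
u_J\ge-\eta_J,\quad |u-u_J|\le\eta_J,\quad \mathsf Du_J=A-g_J,\quad g_J\ge0,\quad u_J\le0\text{ at contact points}. \tag{A.6}
$$

Suppose that $r=2$, that $x^*\in J$ is a contact point, and that $x^*-d\in J$ for some $d\in(0,1]$. The function $u_J(x)-G_J(x-x^*)^2/2$ is concave on $J$. It is nonpositive at $x^*$ and at least $-(G_J+\eta_J)$ at $x^*-d$. Hence, for $x\in J$ with $x\ge x^*$,

$$
u_J(x)\le(G_J+\eta_J)\big\{|x-x^*|/d+|x-x^*|^2\big\}. \tag{A.7}
$$

The same bound holds for $x\le x^*$ if $x^*+d\in J$.

Since $P_D$ is feasible, $\int u_D\le0$, and so $\|u_D\|\le C\int|u_D|\le CT\eta_D$. This proves (A.5) when $T$ is bounded by a constant. Below we choose constants $L_0$, $L$ and $R$, in this order and depending only on $p$ and $\rho$. We may assume $T>8R$.

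**Step 2: Multipliers.** A large constant satisfies all envelopment constraints strictly. By the Lagrange multiplier theorem for convex programs (Luenberger (1969, Section 8.3)), there is a measure $\nu\ge0$, carried by the contact points, such that $a$ minimizes

$$
\Lambda(s)=\int s\,dx-\int s\,d\nu
$$

over the cone $\mathcal S\cap\mathcal K$. Thus $\Lambda\ge0$ on this cone and $\Lambda(a)=0$. Taking $s=\pm1$ gives $\nu(D)=T$.

Put $V(x)=\nu[0,x]-x$. Let $W=V$ if $r=1$, and $W(x)=\int_0^xV$ if $r=2$. Integration by parts gives

$$
\Lambda(s)=\int W\,\mathsf Ds+W(T)s'(T). \tag{A.8}
$$

If $r=1$, then $W(T)=0$. If $r=2$, then $W(T)$ is the value of $\Lambda$ at $s(x)=x$. This is zero for $\mathcal K_C$ and nonnegative for $\mathcal K_{MC}$.

Every nonnegative spline $E$ of degree $p-r$ equals $\mathsf Ds$ for some $s\in\mathcal S\cap\mathcal K$, with $s'(T)=0$ when $r=2$. Hence $\int WE\ge0$. In particular, both terms of $\Lambda(a)$ in (A.8) are nonnegative, so both vanish. For splines $E$ of degree $p-r$, we conclude that

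$$
E\le A\ \Longrightarrow\ \int WE\le0, \tag{A.9}
$$

and also that

$$
W(T)\ne0\ \Longrightarrow\ \mathcal K=\mathcal K_{MC},\quad W(T)>0,\quad a'(T)=0. \tag{A.10}
$$

Applying $\int WE\ge0$ to B-splines shows that

$$
\text{every open interval in }D\text{ of length }\ell\text{ contains a point where }W\ge0. \tag{A.11}
$$

For $r=1$, this gives $V\ge-\ell$ on $D$, because $V(x)+x$ is nonnegative and nondecreasing. For $r=2$, we have

$$
W(x)=\int(x-t)_+\,d\nu(t)-\frac{x^2}2=W(T)+\int(t-x)_+\,d\nu(t)-\frac{(T-x)^2}2. \tag{A.12}
$$

For both values of $r$, (A.11) forces a contact point in $[0,\ell]$. If $r=2$ and $W(T)=0$, it also forces one in $[T-\ell,T]$.

**Step 3: Dominant points.** For the midpoint $z$ of a cell, let $A_z$ be the supremum of $A$ over the interior of that cell. Call $z$ *dominant* if $A_z>0$ and $A_{z'}\le e^{\delta|z-z'|}A_z$ for all midpoints $z'$. In that case

$$
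A(x)\le CA_ze^{\delta|x-z|}\quad\text{on }D. \tag{A.13}
$$

The dominant points cut $D$ into closed intervals, which we call *gaps*. On a gap $[z_1,z_2]$,

$$
A(x)\le C\big(A_{z_1}e^{-\delta(x-z_1)}+A_{z_2}e^{-\delta(z_2-x)}\big), \tag{A.14}
$$

where a term is omitted if $z_i\in\{0,T\}$. To check this, we may assume that $A\not\equiv0$ and that $x$ is a midpoint. A maximizer $z$ of $A_ze^{-\delta|x-z|}$ is dominant by the triangle inequality. Some dominant end $z_i$ of the gap lies between $x$ and $z$, and then $A_x\le A_ze^{-\delta|x-z|}\le A_{z_i}e^{-\delta|x-z_i|}$.

**Lemma 2.** *There is a constant $L_0\ge1$ such that, for each dominant $z$ and $U=[z-L_0,z+L_0]\cap D$:*

*(i) $W\le C$ at some point of $U$;*

*(ii) $A_z+\|u_J\|_U\le C(G_J+\eta_J)$ for every interval $J$ with $U\subset J\subset D$.*

*Proof.* Let $\pi$ be the nearest-point map onto $[\ell,T-\ell]$, and put $\chi(x)=e^{-2\delta|\pi(x)-\pi(z)|}$. By Lemma 1, (A.1) and (A.13), the number $\alpha=\int\Pi_\chi A$ lies between $cA_z$ and $CA_z$. Put $E=\alpha^{-1}\Pi_\chi A$. Since $\Pi_\chi A\le\chi A\le A$, (A.9), (A.3) and (A.13) give

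$$
\int E=1,\qquad\int WE\le0,\qquad|E(x)|\le Ce^{-\delta|x-z|}. \tag{A.15}
$$

The function $E$ may change sign. However, for $J'=[0,w]$ or $J'=[w,T]$, Lemma 1 gives

$$
\int_{J'}E\ge\frac1{2\alpha}\int_{J'}\chi A\ge0,\qquad\int_{J'}|E|\le\frac3{2\alpha}\int_{J'}\chi A. \tag{A.16}
$$

Let $\bar x=\int xE(x)\,dx$, so that $|\bar x-z|\le C$. Integrating the first inequality in (A.16) over $w$ gives

$$
\bar x\ge\frac1{2\alpha}\int x\chi A,\qquad T-\bar x\ge\frac1{2\alpha}\int(T-x)\chi A .
$$

By (A.1), the integral of $A$ over the middle third of the cell of $z$ is at least $cA_z$. Hence $2c_1\le\bar x\le T-2c_1$ for a constant $c_1\in(0,1]$.

*The case $r=2$.* By (A.16), both $\int(x-t)_+E(x)\,dx$ and $\int(t-x)_+E(x)\,dx$ are nonnegative. Their difference is $\bar x-t$, so the first is at least $(\bar x-t)_+$. This is an instance of the Jensen–Steffensen inequality. Together with (A.12) and (A.15), it yields

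$$
W(\bar x)\le\int WE+\frac12\int(x-\bar x)^2E(x)\,dx\le C. \tag{A.17}
$$

We claim that, for a large constant $L_1$, the interval $[\bar x-L_1,\bar x+L_1]\cap[c_1,T-c_1]$ contains a contact point $x^*$. Suppose not. Then $W''=-1$ on this interval.

If its left end is $c_1$, put $w_1=c_1$. Otherwise use (A.11) to choose $w_1$ in the interval, within $\ell$ of the left end, with $W(w_1)\ge0$. Choose $w_2$ at the right end in the same way. By (A.12), $W(w_1),W(w_2)\ge-1$ in all cases. Both points are at distance at least $c_1$ from $\bar x$. As $T$ is large, one of them is at distance at least $L_1-\ell$. Therefore

$$
W(\bar x)\ge-1+\tfrac12(\bar x-w_1)(w_2-\bar x)\ge-1+\tfrac12c_1(L_1-\ell),
$$

which contradicts (A.17) for large $L_1$.

Choose $L_0$ so large that $U$ contains $\bar x$ and $x^*\pm c_1$. Then (A.17) proves (i). Applying (A.7) on both sides of $x^*$ with $d=c_1$, and using (A.6), gives $\|u_J\|_U\le C(G_J+\eta_J)$. Finally, $A_z\le G_J+C\|u_J\|_U$ by (A.1) and (A.6). This proves (ii).

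*The case $r=1$.* Fix $w\in D$ and put $\xi=\nu[0,w]$. By (A.15),

$$
\bar x\ge\int\nu[0,x]\,E(x)\,dx=\xi+\int_w^T\nu(w,x]\,E(x)\,dx-\int_0^w\nu(x,w]\,E(x)\,dx .
$$

The integral over $[w,T]$ is nonnegative by Fubini's theorem and (A.16). Since $V\ge-\ell$, we have $0\le\nu(x,w]\le\xi-x+\ell$ for $x\le w$. Thus

$$
\xi-\bar x\le(1+|\xi-\bar x|)\,\Psi(w),\qquad\text{where }\Psi(w)=\int_0^w(\ell+|x-\bar x|)\,|E(x)|\,dx .
$$

In particular,

$$
\nu[0,w]\ge\bar x+c_1\ \Longrightarrow\ \Psi(w)\ge c_1/2. \tag{A.18}
$$

By (A.15), there is a constant $L_1$ such that $w_0=(z-L_1)_+$ satisfies $\Psi(w_0)\le c_1/4$. Then (A.18) gives $W(w_0)<\bar x+c_1-w_0\le C$. This proves (i) once $L_0\ge L_1$.

Next put $w_1=\min(\bar x+\ell+1,T)$. From $V\ge-\ell$ and $\nu(D)=T$ we get $\nu[0,w_1]\ge\bar x+c_1$. Let $x^*$ be the last contact point in $[0,w_1]$. Then $\nu[0,x^*]=\nu[0,w_1]$, so (A.18) gives $\Psi(x^*)-\Psi(w_0)\ge c_1/4$. Hence $x^*>w_0$ and $\int_0^{x^*}|E|\ge c$. By (A.16), $\int_0^{x^*}\chi A\ge cA_z$.

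Recall that $\chi A\le CA_ze^{-\delta|x-z|}$. We can therefore choose $L_0$ so that $[w_0,w_1]\subset U$ and at most half of the last integral comes from the left of $U$. With $w_2=\min U$, (A.6) gives

$$
cA_z\le\int_{w_2}^{x^*}A=u_J(x^*)-u_J(w_2)+\int_{w_2}^{x^*}g_J\le\eta_J+2L_0G_J .
$$

By (A.13), it follows that $|u_J'|\le C(G_J+\eta_J)$ on $U$. Since $|u_J(x^*)|\le\eta_J$, this proves (ii). ∎

**Step 4: Long gaps.**

**Lemma 3.** *There is a constant $L\ge L_0+\ell+2$ such that $|u|+A\le C\eta$ on every gap of length at least $L$.*

*Proof.* Until $L$ is fixed, the constants below do not depend on it. Let $[z_1,z_2]$ be such a gap, and put

$$
J_i=[z_i-L,z_i+L]\cap D,\qquad G=\max(G_{J_1},G_{J_2}),\qquad M=G+(2L)^{p+1}\eta .
$$

If $z_i$ is dominant, Lemma 2 gives $A_{z_i}\le CM$ and $u(z_i)\le CM$.

If $z_1=0$, we still have $u(z_1)\le CM$. To see this, use the contact point in $[0,\ell]$, together with $u_{J_1}'\ge-G$ when $r=1$, or with (A.7) and $d=1$ when $r=2$. In the same way, $u(z_2)\le CM$ if $r=2$, $z_2=T$ and $W(T)=0$.

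We now use (A.14) to show that $u\le CM$ on the whole gap. There are three cases.

* If $r=1$, then $\varphi$ is nondecreasing, so $u(x)\le u(z_1)+\int_{z_1}^{z_2}A\le CM$.
* Let $r=2$, and suppose that $z_2$ is dominant or $W(T)=0$. Then $u\le CM$ at both ends. The function $\varphi$ lies above its chord, while $a$ exceeds its own chord by at most $\int_{z_1}^{z_2}\min(t-z_1,z_2-t)A(t)\,dt\le CM$.
* Let $r=2$, $z_2=T$ and $W(T)\ne0$. By (A.10), $\varphi$ is nondecreasing and $a'(T)=0$. The second term of (A.14) is absent, so $u(x)\le u(z_1)+\int_{z_1}^T(t-z_1)A(t)\,dt\le CM$.

Let $J_i'$ be the union of the cells contained in $J_i\cap[z_1,z_2]$. Its length is at least $L-2\ge L/2$, and $|u_{J_i}|\le CM$ on it. By (A.1), also $|u_{J_i}'|\le CM$ there. Using (A.1), (A.6) and (A.14), we obtain

$$
cLG_{J_i}\le\int_{J_i'}g_{J_i}=\int_{J_i'}A-\int_{J_i'}\mathsf Du_{J_i}\le CM .
$$

Thus $cLG\le C\{G+(2L)^{p+1}\eta\}$. Fixing $L$ large enough gives $M\le C\eta$, and the lemma follows. ∎

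**Step 5: Proof of (A.5).** Call a gap *long* if its length is at least $L$. Let $|u|$ attain its maximum at $x_0$. Take $R\ge10L$, to be fixed at the end, and put $J=[x_0-4R,x_0+4R]\cap D$. Constants that may depend on $R$ are written $C_R$.

*Case (a): a long gap meets $[x_0-3R,x_0+3R]$.* If $x_0$ lies in a long gap, Lemma 3 proves (A.5). Otherwise there is a dominant point $z$ within $L$ of $x_0$.

The interval $J$ contains a cell of a long gap. On that cell, $g_J=A-\mathsf Du_J\le C_R\eta$ by Lemma 3 and (A.1). Since $g_J$ is a polynomial, $G_J\le C_R\eta$. Lemma 2 now gives $A_z+\|u_J\|_U\le C_R\eta$, and (A.13) gives $|\mathsf Du_J|\le C_R\eta$ on $J$. Integrating $r$ times from the cell of $z$ yields $|u_J(x_0)|\le C_R\eta$. Hence $\|u\|\le C_R\eta$.

*Case (b): no long gap meets $[x_0-3R,x_0+3R]$.* By Lemma 2(i), each point of $D$ in this interval is within $2L$ of a point where $W\le C$. We first show that

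$$
|V|+|W|\le C\quad\text{on }[x_0-2R,x_0+2R]\cap D, \tag{A.19}
$$

with $C$ independent of $R$. Let $x$ be a point of this set.

If $r=1$, there is $w\in[x,x+4L]\cap D$ with $V(w)\le C$, possibly $w=T$. Then $-\ell\le V(x)\le V(w)+4L$, which proves (A.19).

If $r=2$, consider any $w\in[5L,T-5L]$ with $|w-x_0|\le3R-3L$ and $W(w)\ge0$. There are points $w_\pm$ with $L\le\pm(w_\pm-w)\le5L$ and $W(w_\pm)\le C$. Convexity of $W(t)+t^2/2$ gives

$$
C\ge W(w_\pm)\ge W(w)+V(w)(w_\pm-w)-\tfrac12(w_\pm-w)^2 .
$$

Hence $|V(w)|+|W(w)|\le C$. By (A.11), on each side of $x$ and within $6L$ of it there is either such a point $w$ or an endpoint of $D$. On at least one side there is such a point $w$. Since $V(t)+t$ is nondecreasing and $V(0)\ge0=V(T)$, the function $V$ is bounded by a constant between the two points so obtained. Integrating $W'=V$ from $w$ to $x$ completes the proof of (A.19).

For $\lambda\in(0,1]$, put

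$$
\omega(x)=e^{-\lambda|x-x_0|},\qquad\chi=(\omega-e^{-\lambda R})_+ .
$$

Expand $u_J=\sum_jc_jB_j$ on $D$, choose points $\xi_j\in S_j$, and let $v=\sum_j\chi(\xi_j)c_jB_j$. Let $\mathcal I$ be the set of cells that meet $[x_0-R-\ell,x_0+R+\ell]$. Outside these cells, $v=\chi=0$. For $x\in S_j$ we have $|\chi(\xi_j)-\chi(x)|\le C\lambda\omega(x)$. So, by (A.3), on each $I\in\mathcal I$,

$$
|v^{(m)}-\chi u_J^{(m)}|\le e_I:=C\lambda\int_I\omega|u_J|,\qquad 0\le m\le r. \tag{A.20}
$$

By (A.8),

$$
\int v=\int v\,d\nu+\int W\,\mathsf Dv+W(T)v'(T).
$$

Each of the three terms is at most $C\sum_{I\in\mathcal I}e_I$, for the following reasons.

* At contact points in $I$, we have $v\le e_I$ by (A.6) and (A.20). Also $\nu(I)\le C$ by (A.19).
* On $I$, we have $\mathsf Dv\le\chi(A-g_J)+e_I\le A+e_I$. Let $F_I$ be the sum of the B-splines of degree $p-r$ that are nonzero on $I$, and put $F=\sum_{I\in\mathcal I}e_IF_I$. Then $\mathsf Dv-F\le A$ on $D$, and $F$ is supported within $2R$ of $x_0$. By (A.9) and (A.19), $\int W\,\mathsf Dv\le\int WF\le C\sum_Ie_I$.
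* The last term vanishes unless $W(T)\ne0$ and the last cell $I$ belongs to $\mathcal I$. In that case (A.10) gives $u_J'(T)=-P_J'(T)\le0$. Hence $v'(T)\le e_I$, while $0<W(T)\le C$.

Using (A.20) once more, we find a constant $C_*\ge1$, independent of $\lambda$ and $R$, such that

$$
\int\chi u_J\le C_*\lambda\int_J\omega|u_J|\le C_*\lambda\Big(\int\chi|u_J|+8Re^{-\lambda R}\|u_J\|_J\Big).
$$

Take $\lambda=1/(2C_*)$. Since $|u_J|\le u_J+2\eta_J$ on $J$, it follows that

$$
\int\chi|u_J|\le8R\eta_J+8Re^{-\lambda R}\|u_J\|_J .
$$

For large $R$, we have $\chi\ge1/4$ on a cell containing $x_0$. By (A.1) and (A.6),

$$
\|u\|=|u(x_0)|\le C_R\eta+CRe^{-\lambda R}\|u\| .
$$

Fix $R$ so large that $CRe^{-\lambda R}\le1/2$. This proves (A.5) in both cases, and with it the proposition. ∎

### A.4 Proof of Theorem 1 and its corollaries

We return to the interval $[0,1]$. Put $\kappa=\lceil2\rho N\rceil$, and divide $[0,1]$ into $\kappa k$ equal intervals. For any mesh of $k$ cells satisfying (2), each of the $N$ parts of a cell has length at least $1/(\rho Nk)$. It therefore contains one of these intervals.

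Let

$$
c=\frac{c_0\tau^\gamma}{4\kappa},\qquad d_k=\Big(\frac{4\kappa k\log n}{c_0n}\Big)^{1/\gamma}.
$$

If $k\le cn/\log n$, then $d_k\le\tau$. Also $\kappa k\le n$, because (C1) forces $c_0\tau^\gamma\le1$. The probability that a given one of the $\kappa k$ intervals contains no $x_i$ with $\varphi(x_i)-y_i\le d_k$ is at most

$$
\exp\{-nc_0d_k^\gamma/(\kappa k)\}=n^{-4}.
$$

There are at most $n^2$ such intervals over all admissible $k$. So, with probability at least $1-n^{-2}$, we have $\max_j\sigma_j\le d_k$ for all admissible $k$ and all meshes. Propositions 1 and 2 give the first assertion of the theorem, and the Borel–Cantelli lemma gives (4). Corollary 1 is the case $\beta=p+1$.

For Corollary 2, apply the theorem with $\mathcal K_0$. The derivatives of order $m\le r$ converge uniformly in $x$ and uniformly over all unconstrained solutions. The corresponding derivatives of $\varphi$ are continuous, so the strict inequalities imply that eventually every unconstrained solution belongs to $\mathcal K$. The two problems then have the same value and the same solutions. ∎

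### A.5 Proof of Theorem 2

Let $k=\lceil(n/\log n)^{1/(\beta\gamma+1)}\rceil$. Let $\psi\not\equiv0$ be a $C^\infty$ function with support in $(0,1)$ and $0\le\psi\le1$. For $\zeta\in\{0,1\}^k$, define

$$
\varphi_0(x)=1+\tau+\frac H8\Big(2x-\frac{x^2}2\Big),\qquad\Delta_\zeta(x)=dk^{-\beta}\sum_{j=1}^k\zeta_j\psi(kx-j+1),\qquad\varphi_\zeta=\varphi_0-\Delta_\zeta .
$$

The function $\varphi_0$ lies in $\mathcal H(\beta,H/2)$, with $\varphi_0'\ge H/8$ and $\varphi_0''=-H/8$. Since $\beta\ge r$, all $\varphi_\zeta$ satisfy (C2) if $d>0$ is a small enough constant.

Let the $x_i$ be uniform on $[0,1]$. Independently, let $Z_i$ have distribution function $(t/\tau)^\gamma$ on $[0,\tau]$. Put

$$
y_i=\varphi_\zeta(x_i)-\max\{Z_i-\Delta_\zeta(x_i),\,Z_i/2\}.
$$

The maximum is a strictly increasing piecewise linear function of $Z_i$, and it lies between $Z_i/2$ and $Z_i$. Hence $(x_i,y_i)$ has a density and satisfies (C1), so its law belongs to $\mathcal P$. If $Z_i\ge2dk^{-\beta}$, then $y_i=\varphi_0(x_i)-Z_i$, whatever the value of $\zeta$.

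Call $j$ *hidden* if no $i$ has both $x_i\in((j-1)/k,j/k)$ and $Z_i<2dk^{-\beta}$. Let $N_n$ be the number of hidden indices, and put $\pi_n=k^{-1}(2dk^{-\beta}/\tau)^\gamma$. Since $n\pi_n\le(2d/\tau)^\gamma\log n$, we have

$$
\mathbb EN_n=k(1-\pi_n)^n\to\infty
$$

when $d$ is small enough. The inequality $(1-2\pi_n)^n\le(1-\pi_n)^{2n}$ gives $\operatorname{Var}N_n\le\mathbb EN_n$. Thus $N_n\to\infty$ in probability.

Now draw $\zeta$ uniformly and independently of the $(x_i,Z_i)$. Condition on all $(x_i,Z_i)$ and on the coordinates of $\zeta$ that are not hidden. The data are then fixed, and $2^{N_n}$ values of $\zeta$ remain equally likely. The corresponding functions $\varphi_\zeta^{(m)}$ are at mutual distance $dk^{m-\beta}\|\psi^{(m)}\|$. Any estimator therefore has error less than half of this distance with probability at most $\mathbb E\,2^{-N_n}$, which tends to zero. ∎

### A.6 Proof of Theorem 3

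Here the constants may also depend on $q$ and on the constants in (C1) and (C2). By (C1),

$$
\mathbb P[\sigma_j>t]\le N\exp(-cnt^\gamma/k_n),\qquad0<t\le\tau .
$$

Hence the event $\Omega_n=\{\max_j\sigma_j\le\tau\}$ has probability tending to one, and $\mathbb E[\sigma_j^q1_{\Omega_n}]\le C(k_n/n)^{q/\gamma}$. On $\Omega_n$, Proposition 1, the Jackson bound and (A.4) give

$$
\|\tilde\varphi_n^{(m)}-\varphi^{(m)}\|_{I_j}\le Y_j:=Ck_n^m\Big(k_n^{-\beta}+\sum_{j'}\theta^{|j-j'|}\sigma_{j'}\Big).
$$

By Minkowski's inequality, uniformly in $j$,

$$
\big(\mathbb E[Y_j^q1_{\Omega_n}]\big)^{1/q}\le Ck_n^m\big\{k_n^{-\beta}+(k_n/n)^{1/\gamma}\big\}=O\big(n^{-(\beta-m)/(\beta\gamma+1)}\big).
$$

Apply Markov's inequality to $Y_j^q$ for a cell containing $x$, and to $\sum_j|I_j|Y_j^q$. This gives both assertions. ∎
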